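\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\he}{\mathsf{h}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{Recovery Guarantees for One-hidden-layer ReLU Networks\\ without Rank or Sign Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
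We study the learning of a bias-free one-hidden-layer ReLU network with $k$ neurons from noiseless Gaussian examples in $\R^d$. The output weights may have any signs, and the hidden weights may be linearly dependent or arbitrarily close. We learn every such network to error $\epsilon$ with $d\cdot 2^{\poly(k)}\poly(1/\epsilon)$ samples in time $\wt O(d^2)\cdot 2^{\poly(k)}\poly(1/\epsilon)$, where the exponent of $1/\epsilon$ is an absolute constant. The best earlier bounds for this class are $(dk/\epsilon)^{O(k)}$ and $\poly(d)\exp(\poly(k/\epsilon))$. If the neurons have norm at least $\omega$ and pairwise angles at least $\Delta$, we recover the parameters to any precision from $\wt O(d)\cdot 2^{\poly(k)}\poly(1/\Delta,1/\omega)$ samples, in time logarithmic in the precision. We also show that learning the whole class to error $1/\poly(k)$ costs $\exp(\Omega(\sqrt k))$ for every statistical query algorithm, correlational or not.
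\end{abstract}

\section{Introduction}

Zhong, Song, Jain, Bartlett and Dhillon \cite{ZSJ17} proved that a one-hidden-layer neural network (1NN) with Gaussian inputs can be recovered from $d\log(1/\epsilon)\poly(k,\lambda,\log d)$ samples. Their theorem needs a smooth homogeneous activation, which leaves out ReLU. It also needs linearly independent hidden weights. The factor $\lambda$ can be as large as $\kappa^{k-1}$, where $\kappa$ is the condition number of the weight matrix.

Later work handled ReLU, but the rank condition has been harder to remove. With positive output weights it is now known to be unnecessary \cite{DDWZ26,Zhe26}. With mixed signs, neurons can cancel in all low-order moments, and two kinds of guarantee are available. Moment methods take time $(dk/\epsilon)^{O(k)}$ \cite{DK24}. Filtered PCA keeps the sample size linear in $d$, but is exponential in $1/\epsilon$ even for constant $k$ \cite{CKM21}. To our knowledge, no algorithm was known to be polynomial in $d$ and $1/\epsilon$ with exponents independent of $k$. We give one.

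This paper proves the following results.
\begin{enumerate}
\item Every normalized bias-free ReLU or leaky ReLU 1NN can be learned to error $\epsilon$ with $d\cdot2^{\poly(k)}\poly(1/\epsilon)$ samples, in time nearly quadratic in $d$ (Theorem~\ref{thm:learn}). Nothing is assumed about rank, signs or separation. The main step is a lower bound on conditional second moments (Theorem~\ref{thm:signal_informal}).
\item For pairwise non-parallel neurons, the parameters are recovered from a sample whose size is nearly linear in $d$ and independent of the precision (Theorem~\ref{thm:recover}). The smallest angle between two neurons takes the place of $\lambda$, and $k>d$ is allowed.
\item For the problem in item 1, statistical query (SQ) algorithms cannot avoid a cost of $\exp(\Omega(\sqrt k))$ (Theorem~\ref{thm:sq}).
\end{enumerate}

The price of this generality is the factor $2^{\poly(k)}$. For well-conditioned weights or positive output weights, the existing $\poly(k)$ algorithms remain faster. Our proofs use piecewise linearity, so they do not cover the squared ReLU treated in \cite{ZSJ17}.

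\section{Related Work}

\subsection{Guarantees under Rank or Sign Conditions}
Tensor methods recover 1NNs whose weights are linearly independent \cite{JSA15,ZSJ17}. Under the same kind of hypothesis, \cite{ZYWG19} analyze gradient descent for ReLU, and \cite{BJW19} obtain exact recovery in polynomial time. For positive output weights, the line of work \cite{DKKZ20,DK25} led to $\poly(d,k,1/\epsilon)$ algorithms \cite{DDWZ26,Zhe26}. We use neither hypothesis.

\subsection{Guarantees for Arbitrary Networks}
For constant $k$, polynomial time was first achieved in \cite{CDG23}. The bound was reduced to $(dk/\epsilon)^{O(k^2)}$ in \cite{CN24} and to $(dk/\epsilon)^{O(k)}$ in \cite{DK24}.

Closest to our method is the filtered PCA of Chen, Klivans and Meka \cite{CKM21}, which builds on \cite{CM20} and is related to sliced inverse regression \cite{Li91}. It grows a subspace one direction at a time, using the covariance of samples with a large residual. The resulting time is $\wt O(d^2)\exp(\poly(k/\epsilon))$, and deep networks are covered as well. The algorithm of \cite{DIKR25} conditions on the boxes of a grid, and is also exponential in $1/\epsilon$ on ReLU networks. The work \cite{DLB25} determines the dependence on $d$ when the link function is held fixed.

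We take the outer loop from \cite{CKM21}, and the use of a partition as a family of filters from \cite{DIKR25}. What is new is the existence of a filter with signal $\poly(\epsilon)2^{-\poly(k)}$, and a way of finding it without an $\epsilon^{-\Omega(k)}$ search. Our fitting step is RANSAC \cite{FB81}. The division into an initialization and a strongly convex phase follows \cite{ZSJ17}.

\subsection{Lower Bounds}
Correlational SQ algorithms need $d^{\Omega(k)}$ resources \cite{DKKZ20}; see also \cite{GGJ20}. Our filters are nonlinear in the label, so this bound does not apply. Hardness beyond correlational queries is known for two hidden layers \cite{CGKM22}. For one hidden layer with biases and slightly noisy labels, it is known under a lattice assumption \cite{LZZ24}. Our lower bound has one hidden layer, no biases and no noise. It uses the hidden-direction method \cite{DKS17,DKRS23,DIKR25}, with a homogeneous replacement for the periodic functions of \cite{SVWX17,LZZ24}.

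\paragraph{Roadmap.} Section~\ref{sec:problem} fixes the model. Section~\ref{sec:signal} explains the structural theorem, and Section~\ref{sec:init} turns it into an algorithm. Sections~\ref{sec:global} and~\ref{sec:sq} state the upper and lower bounds. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We observe independent samples $(x,y)$ with $x\sim\N(0,I_d)$ and
\begin{equation}\label{eq:model}
y=f(x)=w_0^\top x+\sum_{i=1}^k v_i|w_i^\top x|,\qquad v_i\in\{\pm1\},\qquad \sum_{i=0}^k\|w_i\|\le1 .
\end{equation}
Here $k\ge2$ is known and $w_1,\dots,w_k\ne0$. Parallel neurons are allowed, so narrower networks are included. We write $W=[w_0\ \cdots\ w_k]$ and $\|f\|_2^2=\E f(x)^2$. Running time counts arithmetic operations on reals.

For $0\le\alpha<1$, the activation $\phi(z)=\max\{z,\alpha z\}$ equals $\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$. Thus \eqref{eq:model} contains all networks $\sum_iv_i^*\phi(w_i^{*\top}x)$ with $\sum_i|v_i^*|\|w_i^*\|\le1$. Conversely, \eqref{eq:model} is a ReLU network of width at most $k+2$.

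\begin{definition}
Put $\ov w=w/\|w\|$ and $\dist(w,w')=\min_\pm\|\ov w\pm\ov{w}'\|$. The network is \emph{$(\Delta,\omega)$-separated} if $\dist(w_i,w_j)\ge\Delta$ and $\|w_i\|\ge\omega$ for all distinct $i,j\in[k]$.
\end{definition}

\begin{remark}
Polynomial dependence on $1/\epsilon$ for learning, and on $1/\Delta$ for recovery, is necessary. The network $f=(|x_1+\Delta x_2|+|x_1-\Delta x_2|-2|x_1|)/5$ has norm $\Theta(\Delta^{3/2})$ and is nonzero with probability $O(\Delta)$. Telling $f$ from $-f$ therefore takes $\Omega(1/\Delta)$ samples.
\end{remark}

\begin{definition}
A \emph{pattern} is a vector $\pi=(\pi_0,\dots,\pi_k)\in\{\pm1\}^{k+1}$ with $\pi_0=1$. Its \emph{cell} is $\{x:\pi_iw_i^\top x>0\ \forall i\in[k]\}$. On this cell $f(x)=g_\pi^\top x$, where $g_\pi=\sum_{i=0}^k\pi_iv_iw_i$ and $v_0=1$.
\end{definition}

\section{Second Moments of Unexplained Samples}\label{sec:signal}

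The initialization has one accuracy parameter $p$. For a large absolute constant $C_0$, let
\begin{equation}\label{eq:param}
J=k^{C_0},\quad p\le2^{-J^3},\quad \Gamma=p^{-1/J},\quad H=(k+1)!,\quad \theta=\Gamma^{-13000(k+1)^5}.
\end{equation}
The point of this choice is that a loss of $\Gamma^{\poly(k)}$ costs less than one factor of $1/p$.

Let $U\subseteq\R^d$ be the subspace found so far. Write $u=P_Ux$, $P_\perp=I-P_U$ and $x_\perp=P_\perp x$. During initialization we replace each label by $\wt y=y+p^{10}\xi$, with a fresh $\xi\sim\N(0,1)$. A \emph{filter} is a set $B\subseteq U\times\R$, which we identify with the event $(u,\wt y)\in B$. Its matrix is
\[
M_B=\E\big[\one_B\,(x_\perp x_\perp^\top-P_\perp)\big].
\]
A pattern, or its cell, is \emph{flat} if $\|(P_\perp g_\pi,p^{10})\|\le p^7$. On a flat cell the label is almost linear in $u$. We set such samples aside using lists of linear functions.

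\begin{definition}\label{def:lists}
Given \emph{anchors} $\wh a_1,\dots,\wh a_r\in U$ with $0\le r\le k+1$, an integer $Q\in[H]$, and $0\le l\le J$, let
\begin{align*}
\cL_l&=\Big\{Q^{-1}\textstyle\sum_{j=1}^rn_j\wh a_j:\ n_j\in\mathbb Z,\ |n_j|\le2^{kl}H\Big\},\\
E_l&=\big\{(u,y):\ |y-a^\top u|>2^{kl}p^3\|u\|\ \text{ for all }a\in\cL_l\big\}.
\end{align*}
For $r=0$ this means $\cL_l=\{0\}$. Samples in $E_l$ are \emph{unexplained at level $l$}.
\end{definition}

A \emph{quadratic inequality} is a set $\{(u,y):q(u,y)>0\}$, where $q$ is a polynomial of degree at most two.

\begin{theorem}[Informal version of Theorem~\ref{thm:signal}]\label{thm:signal_informal}
Suppose $\P(E_l)\ge p$ and $\P(E_{l+1})\ge\P(E_l)/\Gamma$, and that flat cells make up a small enough part of $E_l$. Then some Boolean combination $A\subseteq E_l$ of $3\Gamma$ quadratic inequalities has $\|M_A\|\ge\Gamma^{-\poly(k)}\,\P(E_l)$.
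\end{theorem}

\begin{remark}
Let $z\in\R^m$ be the relevant part of the input outside $U$. Given $u$, the label and the cell, $z$ is a Gaussian restricted to a convex subset of a hyperplane. If that subset comes close to the origin, then $\E\|z\|^2\le m-\frac12$, a constant below the unconditional value. By homogeneity, the subset moves toward the origin when we restrict to small $u$. Shrinking $u$ by $\poly(p)$ would cost $p^{\Omega(k)}$ in probability. We show that only $O(k^4)$ length scales matter, so that shrinking by $\Gamma^{\poly(k)}$ suffices. The final bound is relative to $\P(E_l)$. For this reason a few unexplained samples are enough to locate the filter.
\end{remark}

\section{Filtered PCA for Initialization}\label{sec:init}

\subsection{Algorithm}

To \emph{draw $j$ points from $E_l$}, we take $\lceil4j/p\rceil$ fresh samples and keep the first $j$ that lie in $E_l$. A trial ends early, keeping its records, if a draw finds too few points or its linear system is singular. Put $n_0=\lceil\Gamma^8/\theta^2\rceil$.

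\begin{algorithm}[ht]
\caption{Initialization via Filtered PCA}\label{alg:init}
\begin{algorithmic}[1]
\Procedure{Trial}{$U$}
\For{$r=0,\dots,k+1$}
\State Pick $Q\in[H]$ and $l\in\{0,\dots,J-1\}$ uniformly; use the anchors $\wh a_1,\dots,\wh a_r$.
\State Record the list $\cL_J$.
\State Draw $n_0$ points from $E_l$.
\State For each subset of them cut out by a quadratic inequality, choose one such inequality.
\State Record the \emph{atoms} into which the chosen inequalities partition $E_l$.
\State If $r\le k$, draw $\dim U$ points $(u_i,\wt y_i)$ from $E_l$ and solve $\wh a_{r+1}^\top u_i=\wt y_i$ for $\wh a_{r+1}\in U$.
\EndFor
\EndProcedure
\Procedure{Initialization}{$p,\delta$}
\State $U\gets\mathrm{span}(e_1)$.
\For{at most $30(k+1)$ rounds}
\State Run \textsc{Trial}$(U)$ independently $\lceil p^{-1}\ln(100k/\delta)\rceil$ times.
\State For each recorded atom $B$, let $\wh M_B$ be the empirical $M_B$ on a fresh batch.
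\State By the power method, find unit vectors $s_B$ with $\|\wh M_Bs_B\|\ge\|\wh M_B\|/2$.
\State If $\|\wh M_Bs_B\|\ge p^2/4$ for some $B$, add one such vector $\wh M_Bs_B$ to $U$.
\State Otherwise \Return the lists recorded in this round.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Call a list \emph{good} if, for every cell of probability at least $2p$, it contains a vector within distance $p$ of $g_\pi$.

\begin{theorem}\label{thm:init}
Assume \eqref{eq:param} and $0<\delta<1/2$. Algorithm~\ref{alg:init} uses $d\poly(1/p)\log(1/\delta)$ samples and $d^2\poly(1/p,\log(d/\delta))$ time. With probability at least $1-\delta$, it returns at most $\poly(1/p)\log(1/\delta)$ lists, each of size at most $\Gamma$, one of which is good.
\end{theorem}

The proof, in Appendix~\ref{app:init}, never requires $U$ to be close to the span of the weights. Progress is measured by a determinant, so errors do not compound from round to round.

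\section{Global Guarantees}\label{sec:global}

Differences between cell gradients reveal the neurons, or clusters of nearly parallel neurons. Trying all such differences within each list, and validating on fresh samples, gives our main result.

\begin{theorem}[Learning arbitrary networks]\label{thm:learn}
Let $0<\epsilon,\delta<1/2$. There is an algorithm which, for every $f$ of the form \eqref{eq:model}, uses
\[
d\cdot2^{\poly(k)}\poly(1/\epsilon)\log(1/\delta)\ \text{ samples and }\ d^2\cdot2^{\poly(k)}\poly(1/\epsilon,\log(d/\delta))\ \text{ time}.
\]
It outputs $\wh f(x)=\wh w_0^\top x+\sum_{i=1}^k\wh v_i|\wh w_i^\top x|$, with $\wh v_i\in\{\pm1\}$ and $\|\wh w_i\|\le2$ for $i\in[k]$, such that $\|\wh f-f\|_2\le\epsilon$ with probability at least $1-\delta$. All polynomials have absolute degree.
\end{theorem}

For separated networks, $\wh f$ predicts the pattern of every sample that is not near a boundary. On those samples the remaining problem is strongly convex least squares.

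\begin{theorem}[Parameter recovery]\label{thm:recover}
Let $f$ be $(\Delta,\omega)$-separated, with $\Delta,\omega\in(0,1]$ known, and put $K=2^{\poly(k)}\poly(1/\Delta,1/\omega,\log(d/\delta))$. There is an algorithm that draws $n\le dK$ samples and, with probability at least $1-\delta$, does the following for every $0<\epsilon<1/2$. In time $d^2K\log(1/\epsilon)$ it outputs $\wh v$ and $\wh W$ with
\[
\wh v=v,\qquad\|\wh W-W\|_F\le\epsilon,
\]
up to the order of the neurons and the signs of $w_1,\dots,w_k$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:global}.

\begin{remark}
Consider a ReLU network with $v_i^*=\pm1$, linearly independent weights and $\sum_i\|w_i^*\|=1$. Then $\Delta\ge1/\kappa$ and $\omega\ge1/(2k\kappa)$. So the factor $\poly(k,\lambda)\log(1/\epsilon)$ in the sample bound of \cite{ZSJ17} becomes $2^{\poly(k)}\poly(\kappa)$. The orientations of the ReLUs are found by testing the $2^k$ choices in $w_0=\sum_i\pm v_iw_i$. For dependent weights several choices may fit, and all of them give the same function.
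\end{remark}

\section{Lower Bound in the Width}\label{sec:sq}

An SQ algorithm with tolerance $\tau$ chooses measurable functions $q:\R^d\times\R\to[-1,1]$ adaptively. For each, it receives $\E q(x,y)$ up to an adversarial error $\tau$.

\begin{theorem}\label{thm:sq}
There is an absolute $c>0$ such that the following holds for all large $k$ and all $d\ge k$. No SQ algorithm with at most $e^{c\sqrt k}$ queries of tolerance $e^{-c\sqrt k}$ learns every network \eqref{eq:model} to error $ck^{-3/2}$ with probability $2/3$.
\end{theorem}

The proof is in Appendix~\ref{app:sq}. Algorithm~\ref{alg:init} handles individual samples, so this theorem is evidence, not proof, that its exponential dependence on $k$ is needed. The hard networks have exponentially small angles, so the theorem says nothing about the factor $2^{\poly(k)}$ in Theorem~\ref{thm:recover}.

\section{Conclusion}

Bias-free ReLU 1NNs can be learned with a sample size linear in the dimension and a fixed polynomial in the accuracy, whatever their rank and signs. We have not optimized the exponents. It remains open whether separated networks with mixed signs can be recovered in time $\poly(d,k,1/\Delta,1/\omega)$, and whether Theorem~\ref{thm:learn} extends to networks with biases.

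\appendix

\section{Notation}

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We write $\gamma$ for the standard Gaussian density and $\he_j$ for the orthonormal Hermite polynomials.

A quantity is \emph{mild} if it is at most $\Gamma^{k^C}$ for an absolute constant $C$ that does not depend on $C_0$. Finitely many mild bounds occur below. We fix $C_0$ last, so that each of them is at most $\Gamma^J=1/p$. Since $\Gamma\ge2^{J^2}$, we may also assume that $\Gamma$ exceeds any fixed multiple of $2^{10k^2J}$. In particular $|\cL_l|\le\Gamma$, and $J$, $H$, $1/\theta$ and $n_0$ are mild.

In Appendices~\ref{app:signal} and~\ref{app:init}, $D=\dim U$ satisfies $1\le D\le30(k+1)$. We treat $\xi$ as input coordinate $d+1$. Let
\[
Z_0=\mathrm{span}\{P_\perp w_0,\dots,P_\perp w_k\},\qquad Z=Z_0\oplus\R,\qquad m=\dim Z\le k+2,\qquad z=(P_{Z_0}x,\xi).
\]
Then $u$ and $z$ are independent standard Gaussians. For $i\in[k]$ and a pattern $\pi$, put
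\[
a_i=P_Uw_i,\quad b_i=(P_\perp w_i,0),\qquad a_\pi=P_Ug_\pi,\quad b_\pi=(P_\perp g_\pi,p^{10}\pi_0).
\]
Both $a_\pi$ and $b_\pi$ are linear in $\pi$, and $b_\pi\ne0$. The label is a positively homogeneous function $\wt y=F(u,z)$, equal to $a_\pi^\top u+b_\pi^\top z$ on cell $\pi$. For fixed $(u,y)$, define affine forms on $Z$ by
\[
\lambda_i(z)=a_i^\top u+b_i^\top z,\qquad\lambda_\pi(z)=a_\pi^\top u+b_\pi^\top z-y.
\]
Finally, let $\chi_0=\|P_{Z_0}x\|^2-\dim Z_0$ and $\chi=\|z\|^2-m=\chi_0+\xi^2-1$.

\section{Preliminaries}

\subsection{Useful Facts}

We use two Gaussian estimates without comment. First, $\P(|\N(b,s^2)|\le t)\le t/s$. Second, a standard Gaussian $g$ of dimension $O(k)$ has $\E[(1+\|g\|^2)\one_{\|g\|>\Gamma}]\le e^{-\Gamma}\le p^{30}$.

\begin{fact}[{\cite[Remark 5.40]{Ver12}}]\label{fact:cov}
Let every unit marginal of $\varphi\in\R^q$ have subgaussian norm at most $K$, where $K\ge1$, and let $0<\epsilon<1$. With probability $1-\delta$, the average of $\varphi\varphi^\top$ over $O(K^4\epsilon^{-2}(q+\log(1/\delta)))$ samples is within $\epsilon$ of its mean in spectral norm.
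\end{fact}

\begin{fact}[{Sauer's lemma and the $\epsilon$-net theorem, \cite[Chapter 10]{Mat02}}]\label{fact:vc}
A class of VC dimension $V$ cuts out at most $(n+1)^V$ subsets of $n$ points. For $0<\zeta<1/2$, a sample of size $O(V\zeta^{-1}\log(1/\zeta))$ has the following property with probability at least $1/2$: any two sets of the class that agree on the sample have a symmetric difference of probability at most $\zeta$.
\end{fact}

Part (II) of the next fact is in the spirit of Goemans' lemma on geometrically decreasing subset sums, used in \cite{Rad92}.

\begin{fact}\label{fact:scales}
(I) For linearly independent patterns $\pi^1,\dots,\pi^r$, there is $Q\in[H]$ such that every pattern in their span equals $Q^{-1}\sum_jn_j\pi^j$ with integers $|n_j|\le H$.

(II) For a linear map $\Lambda$, the nonzero values of $\|\Lambda\pi\|$ over all patterns lie in at most $k+1$ intervals of the form $[\beta,(k+1)H\beta]$, $\beta>0$.
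\end{fact}
\begin{proof}
For (I), apply Cramer's rule to a nonsingular $r\times r$ minor. For (II), sort the patterns by nondecreasing $\|\Lambda\pi\|$ and select a basis of their span greedily. By (I), each $\pi$ is a combination of basis vectors that do not come after it, with coefficients of size at most $H$. The largest value $\beta$ among those basis vectors satisfies $\beta\le\|\Lambda\pi\|\le(k+1)H\beta$.
\end{proof}

\subsection{Convex Sets near the Origin}

\begin{lemma}\label{lem:near}
Let $C$ be a closed convex subset of a hyperplane in $\R^m$, of positive $(m-1)$-volume. Suppose it contains a point $z_1$ with $\|z_1\|\le1/(2m)$. If $z$ has density proportional to $\gamma$ on $C$, then $\E\|z\|^2\le m-\frac12$.
\end{lemma}
\begin{proof}
For $0<s\le1$, the set $z_1+s(C-z_1)$ lies in $C$. Hence $I(s)=s^{m-1}\int_C\gamma(z_1+s(z-z_1))\,dz$ is at most $I(1)$, and $I'(1)\ge0$. This says $\E[z^\top(z-z_1)]\le m-1$. So $X=\E\|z\|^2$ satisfies $X\le m-1+(1+X)/(4m)$, which forces $X\le m-\frac12$.
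\end{proof}

\begin{lemma}\label{lem:helly}
Let $Y\subseteq\R^m$ be a subspace of codimension at most two. Let $K_1,\dots,K_n$ be convex sets, each containing $z_0+\{h\in Y:\|h\|\le c\}$. Suppose any three of them share a point of norm at most $\rho$, where $0<\rho\le c$. Then all of them share a point of norm at most $\rho\|z_0\|/c+\rho$.
\end{lemma}
\begin{proof}
Put $s=\rho/c$ and $B=sz_0+\{h\in Y^\perp:\|h\|\le\rho\}$. Let $z_1$ be a common point of three of the sets, with $\|z_1\|\le\rho$. By convexity, those three sets also contain
\[
(1-s)z_1+s\Big(z_0-\frac{1-s}{s}P_Yz_1\Big)=sz_0+(1-s)P_{Y^\perp}z_1\in B.
\]
Since $B$ has dimension at most two, Helly's theorem gives a point common to all the sets $K_i\cap B$.
\end{proof}

\section{Lower Bound on the Filtered Second Moment}\label{app:signal}

Throughout this appendix, fix arbitrary anchors, $Q\in[H]$ and $l<J$. Put $E=E_l$, $E'=E_{l+1}\subseteq E$ and $\mu=\P(E)$. Call a filter \emph{simple} if it lies in $E$ and is a Boolean combination of at most $3\Gamma$ quadratic inequalities.

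\subsection{Main Result}

\begin{theorem}\label{thm:signal}
Suppose $\mu\ge p$, $\P(E')\ge\mu/\Gamma$, and $\P(E\cap\{\text{the cell is flat}\})\le\theta\Gamma^{-3}\mu$. Then some simple filter $A$ has $|\E[\one_A\chi_0]|\ge\theta\mu/2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:trace} below gives a simple $A$ with $|\E[\one_A\chi]|\ge\theta\mu$. It remains to bound $\E[\one_A(\xi^2-1)]$. Flat cells contribute at most $\Gamma^2\cdot\theta\Gamma^{-3}\mu+O(p^{30})$ in absolute value.

On a non-flat cell $\pi$, replacing $\one_A(u,\wt y)$ by $\one_A(u,y)$ makes the contribution zero, since $\xi$ is independent of $x$. For fixed $u$, the section of $A$ has at most $6\Gamma$ boundary points. The two indicators differ only if $g_\pi^\top x$ is within $p^{10}|\xi|$ of one of them. Given $(u,\xi)$, the variable $g_\pi^\top x$ is Gaussian with standard deviation at least $p^7/2$. So this has probability at most $12\Gamma p^3|\xi|$, and all non-flat cells together contribute $O(2^k\Gamma p^3)$. Since $\theta\mu\ge p^2$, the total is at most $\theta\mu/2$.
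\end{proof}

\subsection{Most Unexplained Points Lie in a Wide Disc}

Let $\Pi_i$ be the projection onto $Z\cap b_i^\perp$, and put $c=\Gamma^{-12}$. For fixed $u$, call $z$ \emph{narrow} if for every $i\in[k]$ there is $j\in[k]$ with $0<|\lambda_j(z)|\le c\|\Pi_ib_j\|$. If $z$ lies in a cell and is not narrow, then for some $i$ the disc
\begin{equation}\label{eq:disc}
z+\{h\in Z:\ h\perp b_i,\ \|h\|\le c\}
\end{equation}
lies in the same cell. The next proof starts from the classical difference identity for sums of ridge functions (see \cite{Pin15}).

\begin{lemma}\label{lem:narrow}
For every $u$, we have $\P(E'\cap\{z\text{ is narrow}\}\mid u)\le\Gamma^{-8}\,\P(E\mid u)+p^{30}$.
\end{lemma}
\begin{proof}
Take independent $h_i\sim\N(0,\Gamma^{-6}\Pi_i)$, and write $h_S=\sum_{i\in S}h_i$. The difference operator with step $h_i$ annihilates neuron $i$. Any two difference operators annihilate the linear term. Applying all $k$ of them gives
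\[
F(u,z)=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|+1}F(u,z+h_S).
\]
A signed sum of fewer than $2^k$ elements of $\cL_l$ belongs to $\cL_{l+1}$, and the tolerance in Definition~\ref{def:lists} also grows by $2^k$. Let $G=\{z:(u,F(u,z))\in E\}$, and define $G'$ from $E'$ in the same way. It follows that if $z\in G'$, then $z+h_S\in G$ for some $S\ne\emptyset$.

Let $B$ be the set of narrow $z\in G'$ with $\|z\|\le\Gamma$. With probability at least $1/2$, all $\|h_i\|\le\Gamma^{-2}$. In that case $\gamma(z)\le2\gamma(z+h_S)$ for $z\in B$. Substituting $z'=z+h_S$, we obtain
\[
\tfrac12\P(z\in B)\le2\sum_{S\ne\emptyset}\int_G\gamma(z')\,\P_h(z'-h_S\text{ is narrow})\,dz'.
\]
Fix $i\in S$ and condition on the other $h$'s. Only indices $j$ with $\Pi_ib_j\ne0$ can witness narrowness for this $i$. For each of them, $\lambda_j(z'-h_S)$ is Gaussian with standard deviation $\Gamma^{-3}\|\Pi_ib_j\|$. The inner probability is therefore at most $k\Gamma^{-9}$. Hence $\P(z\in B)\le2^{k+2}k\Gamma^{-9}\P(z\in G)\le\Gamma^{-8}\P(z\in G)$.
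\end{proof}

\subsection{There Are Few Length Scales}

Choose at most three of the forms $\lambda_i,\lambda_\pi$, with linearly independent linear parts and with at most one of type $\lambda_\pi$. The distance from $0$ to their common zero set is a \emph{critical radius} of $(u,y)$. There are at most $\Gamma/2$ choices. For each choice, the squared radius is a quadratic form in $(u,y)$. Put $N=4(k+1)^4$.

\begin{lemma}\label{lem:radii}
For every $(u,y)$, the nonzero critical radii lie in fewer than $N$ intervals of the form $[\beta,\Gamma\beta]$.
\end{lemma}
\begin{proof}
At most $(k+1)^3$ radii involve no $\lambda_\pi$. For the others, fix the at most two forms $\lambda_i$ involved. There are at most $(k+1)^2$ ways to do so. Let $z_0$ be the shortest vector in their common zero set, and let $\Pi$ project onto the directions of that set. Adding $\lambda_\pi$ gives the radius
\[
\big(\|z_0\|^2+\lambda_\pi(z_0)^2/\|\Pi b_\pi\|^2\big)^{1/2}.
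\]
Both $\lambda_\pi(z_0)$ and $\Pi b_\pi$ are linear in $\pi$, as $y=\pi_0y$. By Fact~\ref{fact:scales}(II), the nonzero quotients $|\lambda_\pi(z_0)|/\|\Pi b_\pi\|$ lie in $(k+1)^2$ intervals of ratio $((k+1)H)^2$. The radius is within a factor $\sqrt2$ of the larger of this quotient and $\|z_0\|$. In total, $(k+1)^3+(k+1)^2(1+(k+1)^2)<N$ intervals suffice.
\end{proof}

\subsection{The Scaling Argument}

\begin{lemma}\label{lem:trace}
If $\mu\ge p$ and $\P(E')\ge\mu/\Gamma$, then some simple filter $A$ has $|\E[\one_A\chi]|\ge\theta\mu$.
\end{lemma}
\begin{proof}
For $j\in[N]$, let $A_j$ be the set of $(u,y)\in E'$ with no critical radius in the window
\[
\big[\Gamma^{100j-40}\|u\|,\ \Gamma^{100j+40}\|u\|\big].
\]
For $u\ne0$, each interval in Lemma~\ref{lem:radii} meets at most one window. So the $A_j$ cover $E'$ up to a null set, and we can fix $j$ with $\P(A_j)\ge\mu/(N\Gamma)$. The sets $E$ and $A_j$ are invariant under positive scaling of $(u,y)$. They are simple, and so are their intersections with any ball $\{\|u\|\le r\}$. Suppose that none of these filters satisfies the conclusion.

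\textbf{(I) Shrinking $u$ preserves mass.} Put $T=\Gamma^{100N+10}$, so that $T^D\theta\le1/T$. For $t\in[1/T,1]$, let $\P_t$ be the law under which $u\sim\N(0,t^2I_D)$, $z$ is standard, and $\wt y=F(u,z)$. The density $d\P_t/d\P$ is a nonincreasing function of $\|u\|$, bounded by $T^D$. Writing it as a mixture of indicators of balls, we get
\begin{equation}\label{eq:nosignal}
|\E_t[\one_A\chi]|\le T^D\theta\mu\le\mu/T\qquad\text{for }A\in\{E,A_j\}.
\end{equation}
By homogeneity, $\P_t(A)=\P\big((u,F(u,z/t))\in A\big)$. Differentiating the density of $z/t$ gives $t\frac{d}{dt}\P_t(A)=-\E_t[\one_A\chi]$. Thus $|\P_t(A)-\P(A)|\le\mu(\ln T)/T$, and
\begin{equation}\label{eq:mass}
\P_t(E)\le2\mu,\qquad\P_t(A_j)\ge\Gamma^{-2}\mu\qquad\text{for all }t\in[1/T,1].
\end{equation}

\textbf{(II) Most of $A_j$ is typical.} Take $t=\Gamma^{-100j}$ and $t'=\Gamma^{-10}t$. Call $(u,z)$ \emph{typical} if it lies in a cell, $z$ is not narrow, $\|z\|\le\Gamma$, and $t'\le\|u\|\le\Gamma t$. On $\{\|u\|\le t'\}$ we have $d\P_t/d\P_{t'}\le2\Gamma^{-10}$. So \eqref{eq:mass}, applied at $t'$, gives $\P_t(E\cap\{\|u\|\le t'\})\le4\Gamma^{-10}\mu$. Lemma~\ref{lem:narrow} holds for every $u$, so it also applies under $\P_t$. Together with the Gaussian tails, this yields
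\begin{equation}\label{eq:atypical}
\P_t(A_j\cap\{\text{not typical}\})\le3\Gamma^{-8}\mu.
\end{equation}

\textbf{(III) Typical level sets come near the origin.} Let $(u,z)$ be a typical point of $A_j$, in cell $\pi$. Its level set is
\[
C=\{z'\in Z:\ \pi_i\lambda_i(z')\ge0\ \forall i\in[k],\ \ \lambda_\pi(z')\ge0,\ \ \lambda_\pi(z')\le0\}.
\]
Take any three of these constraints, and let $z^*$ be their shortest solution. Then $\|z^*\|\le\|z\|\le\Gamma$. If $z^*\ne0$, the optimality conditions put it in the span of linearly independent normals of active constraints. Hence $\|z^*\|$ is a critical radius. By typicality, the $j$th window contains $[\Gamma^{-39},\Gamma^{30}]$. Therefore $\|z^*\|\le\Gamma^{-39}$.

By \eqref{eq:disc}, $C$ contains $z+\{h\perp b_i,b_\pi:\|h\|\le\Gamma^{-12}\}$ for some $i$. Lemma~\ref{lem:helly} now gives a point of $C$ of norm at most $\Gamma^{-26}+\Gamma^{-39}\le1/(2m)$.

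\textbf{(IV) Contradiction.} Let $R$ be the event that the level set $C$ has a point of norm at most $1/(2m)$. Both $R$ and $A_j$ are determined by $(u,\wt y,\pi)$. Since $b_\pi\ne0$, the law of $z$ given $(u,\wt y,\pi)$ has density proportional to $\gamma$ on $C$. Lemma~\ref{lem:near} gives $\E_t[\one_{A_j\cap R}\chi]\le-\frac12\P_t(A_j\cap R)$. By (III) and \eqref{eq:atypical}, $\P_t(A_j\setminus R)\le3\Gamma^{-8}\mu$. Using \eqref{eq:mass},
\[
\E_t[\one_{A_j}\chi]\le-\tfrac12(\Gamma^{-2}-3\Gamma^{-8})\mu+3\Gamma^{-6}\mu+O(p^{30})\le-\Gamma^{-3}\mu.
\]
This contradicts \eqref{eq:nosignal}.
\end{proof}

\section{Analysis of the Initialization}\label{app:init}

\subsection{Proof of Theorem~\ref{thm:init}}

Apply Fact~\ref{fact:cov} to $\varphi=\one_B\cdot(x_\perp,1)$, with a union bound over the recorded atoms. A batch of $d\poly(1/p)\log(1/\delta)$ samples gives $\|\wh M_B-M_B\|\le p^3$ for all of them. The power method from a random start needs $O(\log(d/(p\delta)))$ matrix-vector products, and each product is one pass over the batch. We choose constants so that these steps succeed in all rounds with probability $1-\delta/2$.

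By Lemma~\ref{lem:trial}, with probability $1-\delta/2$ every round records a good list or an atom with $\|M_B\|\ge p^2$. In the second case $U$ grows. By Lemma~\ref{lem:potential}, $U$ grows at most $29(k+1)$ times. So some round returns, and its lists include a good one. By Lemma~\ref{lem:atoms}, each trial records mildly many atoms, and the stated costs follow. \qed

\subsection{Finding the Filter}

\begin{lemma}\label{lem:atoms}
The number of atoms in one stage of a trial is mild, and so is the time to choose the inequalities. Suppose the hypotheses of Theorem~\ref{thm:signal} hold and the $n_0$ points are independent samples conditioned on $E$. Then, with probability at least $1/2$, some atom has $\|M_B\|\ge p^2$.
\end{lemma}
\begin{proof}
Quadratic inequalities are homogeneous halfspaces in at most $V=(D+2)^2$ monomials. By Sauer's lemma, at most $n_1=(n_0+1)^V$ are chosen. By the same lemma for the dual class, they form at most $(n_1+1)^V$ atoms. The inequalities can be listed by inserting the points one at a time and solving linear feasibility problems in $V$ variables. This takes time $n_0^{O(V)}$. All these quantities are mild. Only atoms that contain a sample of the batch need to be formed.

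Let $A$ be the filter from Theorem~\ref{thm:signal}. Replace each of its inequalities by the chosen one that agrees with it on the $n_0$ points, and intersect with $E$. The result $A'$ is a union of atoms. Fact~\ref{fact:vc} with $\zeta=\theta/\Gamma^4$ gives $\P(A\triangle A')\le3\Gamma\zeta\mu$ with probability at least $1/2$. In that case
\[
|\E[\one_{A'}\chi_0]|\ge\theta\mu/2-3\Gamma^3\zeta\mu-O(p^{30})\ge\theta\mu/4.
\]
For an atom $B$, we have $|\E[\one_B\chi_0]|=|\mathrm{tr}(P_{Z_0}M_B)|\le(k+1)\|M_B\|$. Hence some atom has $\|M_B\|\ge\theta\mu/(4(k+1)(n_1+1)^V)\ge p^2$.
\end{proof}

\subsection{Success Probability of a Trial}

\begin{lemma}\label{lem:trial}
With probability at least $p$, a trial records a good list or an atom with $\|M_B\|\ge p^2$.
\end{lemma}
\begin{proof}
Call the anchors \emph{valid} if there are linearly independent flat patterns $\pi^1,\dots,\pi^r$ with $\|\wh a_j-a_{\pi^j}\|\le p^5$ for all $j$. The empty sequence is valid. Suppose stage $r$ starts with valid anchors, and take $Q$ from Fact~\ref{fact:scales}(I). We distinguish three cases. In each, the trial picks the required $(Q,l)$ with probability at least $1/(HJ)$.

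\textbf{Case 1: $\P(E_J)<p$.} Let cell $\pi$ have probability at least $2p$. At least $p$ of this mass lies outside $E_J$. So some $a\in\cL_J$ satisfies
\[
p/\Gamma\le\P\big(|(a_\pi-a)^\top u+b_\pi^\top z|\le2^{kJ}p^3\|u\|\big)\le\Gamma^2p^3/\|g_\pi-a\|+p^{30}.
\]
Thus $\|g_\pi-a\|\le2\Gamma^3p^2\le p$, and $\cL_J$ is good.

Otherwise $\P(E_J)\ge\Gamma^{-J}$. Then some $l<J$ has $\P(E_{l+1})\ge\P(E_l)/\Gamma$, and $\mu=\P(E_l)\ge p$. By Markov's inequality, each draw from $E_l$ is completed with probability at least $3/4$. Given completion, its points are independent samples conditioned on $E_l$.

\textbf{Case 2: flat cells have mass at most $\theta\Gamma^{-3}\mu$ in $E_l$.} Lemma~\ref{lem:atoms} applies.

\textbf{Case 3: they have more.} Put $\eta=2^{-k}\theta\Gamma^{-3}$. Some flat cell $\pi$ meets $E_l$ in mass $q\ge\eta\mu\ge\eta p$.

We first show that $\pi$ is outside the span of the $\pi^j$. If it were inside, Fact~\ref{fact:scales}(I) would give $a\in\cL_0$ with $\|a_\pi-a\|+\|b_\pi\|\le\Gamma p^5$. A point of cell $\pi$ in $E_l$ would then satisfy $p^3\|u\|<\Gamma p^5(\|u\|+\|z\|)$. Outside the Gaussian tails, this forces $\|u\|\le2\Gamma^2p^2$. So $q\le3\Gamma^2p^2<\eta p$, a contradiction. In particular $r\le k$.

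With probability at least $\eta^D$, all $D$ fitting points lie in cell $\pi$. Conditioned on this, they are independent, each with density at most $1/q$ times the Gaussian density. Each $u_i$ is therefore within $q/(4D)$ of the span of the others with probability at most $1/(4D)$. So with probability at least $1/2$, none is that close, and all $\|z_i\|\le\Gamma$. The columns of the inverse of the matrix with rows $u_i$ have norms equal to the reciprocals of these distances. Since $\wt y_i=a_\pi^\top u_i+b_\pi^\top z_i$, we get
\[
\|\wh a_{r+1}-a_\pi\|\le4D^2\Gamma p^7/q\le p^5.
\]
The extended sequence of anchors is valid.

Case 3 cannot occur at $r=k+1$. Hence the trial succeeds with probability at least $(\eta^D/(4HJ))^{k+2}$. The reciprocal of this number is mild.
\end{proof}

\subsection{The Number of Rounds}

We use a determinant potential of the kind familiar from online least squares.

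\begin{lemma}\label{lem:potential}
If all estimates satisfy $\|\wh M_B-M_B\|\le p^3$, then $U$ grows at most $29(k+1)$ times.
\end{lemma}
\begin{proof}
For any filter $B$, let $\psi(u,y)=\P_\xi((u,y+p^{10}\xi)\in B)$. This function is smooth in $y$, with $|\partial_y\psi|\le p^{-10}$. Gaussian integration by parts in $x_\perp$ gives
\[
M_B=\E\big[\partial_y\psi(u,f(x))\,P_\perp\nabla f(x)\,x_\perp^\top\big].
\]
The gradient $\nabla f(x)$ is $W$ times a sign vector. So $M_B=W_\perp X$, where $W_\perp=P_\perp W$ and $\|X\|\le\sqrt{k+1}\,p^{-10}\le p^{-11}$.

The unit vector $e=\wh M_Bs_B/\|\wh M_Bs_B\|$ added to $U$ is orthogonal to $U$. The vector $c=Xs_B/\|\wh M_Bs_B\|$ satisfies $\|c\|\le4p^{-13}$ and $\|e-W_\perp c\|\le4p$. Put $G=W_\perp^\top W_\perp+p^{28}I$. Adding $e$ replaces $G$ by $G-W_\perp^\top ee^\top W_\perp$. This multiplies $\det G$ by
\[
1-e^\top W_\perp G^{-1}W_\perp^\top e=\min_{c'}\big(\|e-W_\perp c'\|^2+p^{28}\|c'\|^2\big)\le32p^2\le p.
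\]
The lemma follows, because $p^{28(k+1)}\le\det G\le2^{k+1}$ at all times.
\end{proof}

\section{From Cell Gradients to Neurons}\label{app:global}

\subsection{Heavy Cells on Both Sides of a Cluster}

\begin{lemma}\label{lem:cluster}
Let $0<r\le1/(9k)$. Suppose each $\dist(w_i,w_j)$, $i,j\in[k]$, is at most $r$ or at least $72k^2r$. Then $\dist\le r$ is an equivalence relation. Let $C$ be a class, let $e$ be the direction of one of its members, and choose signs $s_i$ with $\|s_i\ov w_i-e\|\le r$ for $i\in C$. There are patterns $\pi^+,\pi^-$ that agree outside $C$, satisfy $\pi_i^\pm=\pm s_i$ on $C$, and have cells of probability at least $2^{-k-3}r$.
\end{lemma}
\begin{proof}
Transitivity follows from the triangle inequality. Write $x=x'+te$ with $x'\perp e$. The standard deviation of $\ov w_i^\top x'$ is at most $r$ for $i\in C$, and at least $36k^2r$ for $i\notin C$. So with probability at least $3/4$,
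\[
|\ov w_i^\top x'|\le4kr\ \ (i\in C),\qquad|\ov w_i^\top x'|>9kr\ \ (i\notin C).
\]
On a part of this event of probability at least $\frac342^{-k}$, the signs of $\ov w_i^\top x'$, $i\notin C$, are constant. If $8kr<|t|<9kr$, adding $te$ preserves those signs, and $s_iw_i^\top x$ has the sign of $t$ for every $i\in C$. Each of the two intervals for $t$ has probability at least $kr/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

Run Algorithm~\ref{alg:init} with $p=2^{-J^3}\epsilon$. Since $w_0=\E[yx]$, Fact~\ref{fact:cov} applied to $(x,y)$ gives an estimate $\wh w_0$ within $\epsilon/8$. For each returned list $\cL$, form all candidates
\[
\wh w_0^\top x+\sum_{i=1}^k\wh v_i|\wh w_i^\top x|,\qquad\wh v_i\in\{\pm1\},\quad\wh w_i\in\tfrac12(\cL-\cL),\quad\|\wh w_i\|\le2.
\]
There are at most $(2\Gamma^2)^k\le1/p$ per list. Their residuals have subgaussian norm $O(k)$. By Fact~\ref{fact:cov}, $\poly(1/p)\log(1/\delta)$ fresh samples estimate all their squared errors within $\epsilon^2/4$. Output the candidate with the smallest estimate. It suffices to show that a good list yields a candidate of error at most $\epsilon/2$.

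There are fewer than $k^2$ pairwise distances. So for some $j\in[k^2]$, Lemma~\ref{lem:cluster} applies with $r=\frac{\epsilon}{10k}(72k^2)^{-j}$, and $2^{-k-3}r\ge2p$. For each class $C$, the set $\frac12(\cL-\cL)$ then contains a vector within $p$ of
\[
q_C=\tfrac12(g_{\pi^+}-g_{\pi^-})=\sum_{i\in C}s_iv_iw_i.
\]
Put $A_C=\sum_{i\in C}v_i\|w_i\|$ and $n_C=\sum_{i\in C}\|w_i\|$. We have
\[
\|q_C-A_Ce\|\le rn_C,\qquad\Big\|\sum_{i\in C}v_i|w_i^\top x|-A_C|e^\top x|\Big\|_2\le rn_C.
\]
So the neurons of $C$ add up to within $2rn_C$ of $\sign(A_C)|q_C^\top x|$, where $\sign(0)=1$. Use one neuron per class, and set the remaining $\wh w_i$ to zero. This candidate has error at most $2r+kp+\epsilon/8\le\epsilon/2$. Rescaling $\delta$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:recover}}

\textbf{(I) Approximate directions.} We use a Hermite test like the one in \cite{DDWZ26}. Fix $\zeta\le\Delta/4$, and let $T$ be the least even integer above $2\zeta^{-2}\ln(16k/\omega)$. For unit vectors $e,e'$,
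\[
\E[|e^\top x|\,\he_T(e'^\top x)]=c_T(e^\top e')^T,\qquad c_T^2=\frac2\pi\cdot\frac{((T-3)!!)^2}{T!}\ge\frac1{2T^3}.
\]
The value of $c_T$ comes from two integrations by parts. If $\dist(e,e')\ge\zeta$, then $|e^\top e'|^T\le e^{-T\zeta^2/2}\le\omega/(16k)$.

Apply Theorem~\ref{thm:learn} with error $\omega T^{-3/2}/4$. Suppose no nonzero neuron of $\wh f$ is within distance $\zeta$ of $w_i$. Correlating $f-\wh f$ with $\he_T(\ov w_i^\top x)$ gives
\[
\|f-\wh f\|_2\ge|c_T|\Big(\omega-\frac{\omega}{16k}-\frac\omega8\Big)>\frac{\omega T^{-3/2}}4,
\]
which is false. Since $\zeta\le\Delta/4$, the neurons of $f$ and $\wh f$ are matched one to one. After reordering and choosing the signs of the $w_i$, we have unit vectors $\wh e_i$ with $\|\wh e_i-\ov w_i\|\le\zeta$.

\textbf{(II) A strongly convex objective.} The $\wh e_i$ are $\Delta/2$-separated. Apply Lemma~\ref{lem:cluster} to them with $r=\Delta/(144k^2)$. For each $i$, it gives two of their cells that differ only in coordinate $i$, each of probability at least $\mu_0=2^{-k-3}r$. Let
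\[
R=\{x:|\wh e_i^\top x|>\mu_0/(2k)\ \forall i\in[k]\}.
\]
Each of these $2k$ cells keeps mass at least $\mu_0/2$ inside $R$. Put $\wh\pi_0=1$, $\wh\pi_i(x)=\sign(\wh e_i^\top x)$, and $\varphi(x)=\one_R(x)\,(\wh\pi_i(x)x)_{i=0}^k$. On $n'$ fresh samples, we minimize
\begin{equation}\label{eq:ls}
\frac1{2n'}\sum_{(x,y)}\big(\varphi(x)^\top\Theta-\one_R(x)y\big)^2,\qquad\Theta=(\vartheta_0,\dots,\vartheta_k)\in\R^{(k+1)d}.
\end{equation}

Let $X$ be the largest $\|\sum_i\pi_i\vartheta_i\|$ over the $2k$ patterns above. Then $\|\vartheta_i\|\le X$ for $i\ge1$, and $\|\vartheta_0\|\le(k+1)X$. So $\|\Theta\|\le2kX$. On the part of $R$ in the maximizing cell, $|\varphi^\top\Theta|\ge\mu_0X/4$ outside a set of mass $\mu_0/4$. This proves the lower bound in
\[
m_0I\preceq\E[\varphi\varphi^\top]\preceq(k+1)I,\qquad m_0=\mu_0^3/(256k^2).
\]
The upper bound follows from $|\varphi^\top\Theta|\le\sum_i|\vartheta_i^\top x|$, which also bounds the subgaussian norm of $\varphi$ by $O(\sqrt k)$. By Fact~\ref{fact:cov}, some $n'=\poly(k/m_0)(d+\log(1/\delta))$ puts the Hessian of \eqref{eq:ls} between $m_0I/2$ and $(k+2)I$, with probability $1-\delta/4$.

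\textbf{(III) The ground truth is the minimizer.} The number $n'$ does not depend on $\zeta$, so we may set $\zeta=\mu_0/\big(2k\sqrt{2\ln(8kn'/\delta)}\big)$. With probability $1-\delta/4$, all $n'$ samples satisfy $|(\wh e_i-\ov w_i)^\top x|\le\mu_0/(2k)$ for all $i$. Then $\wh\pi(x)$ is the true pattern of every sample in $R$. So $\Theta^*=(v_iw_i)_{i=0}^k$ has zero loss in \eqref{eq:ls}.

Run gradient descent from $0$ with step $1/(k+2)$. Each step takes time $O(n'dk)$ and contracts the distance to $\Theta^*$ by a factor $1-m_0/(2k+4)$. Run enough steps to make this distance at most $\min\{\epsilon,\omega/4\}$. Then $\wh v_i=\sign(\wh e_i^\top\vartheta_i)$ equals $v_i$. Output $\wh w_0=\vartheta_0$ and $\wh w_i=\wh v_i\vartheta_i$. \qed

\section{Statistical Query Lower Bound}\label{app:sq}

Notation in this appendix is local.

\subsection{The Hard Networks}

Let $L$ be the largest integer with $2L^2+2\le k$, and put $s_n=\sinh(n/L)$. Let $g_\infty$ interpolate the values $g_\infty(s_n)=(-1)^n$, $n\in\mathbb Z$, linearly. Let $g$ be the continuous function that agrees with $g_\infty$ on $[-\sinh L,\sinh L]$ and is constant on either side. Write $x=(u,x')\in\R\times\R^{d-1}$. For a unit vector $e\in\R^{d-1}$, put
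\[
z=e^\top x',\qquad f_e(x)=\frac{|u|\,g(z/|u|)}{CL^3}.
\]

We have $g(s)=c_*+\sum_{|n|\le L^2}c_n|s-s_n|$, where $2c_n$ is the jump of the slope at $s_n$. The slopes next to $s_n$ are $O(L/\cosh(n/L))$. So $|c_n|\sqrt{1+s_n^2}\lesssim L$, and $|c_*|\lesssim L^3$. Since $g$ is even,
\[
|u|\,g(z/|u|)=c_*|u|+\sum_nc_n|z-s_nu|.
\]
For a large constant $C$, $f_e$ therefore has the form \eqref{eq:model}, after splitting a neuron if needed. With $y=f_e(x)$, the law of $(u,z,y)$ does not depend on $e$. Put $X_j=\E[\he_j(z)\mid u,y]$, so that $\E X_j^2\le1$.

\begin{lemma}\label{lem:moments}
For $1\le j\le L/3$, we have $\E X_j^2\lesssim3^je^{-L/3}$.
\end{lemma}
\begin{proof}
Fix $u\ne0$ and let $F(s)=|u|\,(\he_j\gamma)(|u|s)$, so that $\int F=0$. Put $h=1/(2L)$ and $t_n=(2n+1)h$. For $b\in[-1,1]$, define $A$ and $t_*$ by $A\cosh t_*=\cosh h$ and $A\sinh t_*=b\sinh h$. Then $1\le A\le\cosh h$ and $|t_*|\le h$.

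The interval $[s_n,s_{n+1}]$ has midpoint $\sinh t_n\cosh h$ and half-length $\cosh t_n\sinh h$. On it, $g_\infty$ takes the value $b$ at $A\sinh(t_n-(-1)^nt_*)$. So for bounded $\psi$,
\[
\int F(s)\psi(g_\infty(s))\,ds=\int_{-1}^1\psi(b)S(b)\,db,\qquad S(b)=\sinh h\sum_n\cosh t_n\,F\big(A\sinh(t_n-(-1)^nt_*)\big).
\]
Up to the factor $\sinh h/(4h)$, the even and the odd terms are trapezoidal sums of step $4h$ for
\[
G_\pm(t)=\cosh(t\pm t_*)F(A\sinh t).
\]
Their integrals cancel, because $\int(G_++G_-)=2A^{-1}\cosh t_*\int F=0$.

We use \cite[Theorem 5.1]{TW14}. Suppose $G$ is analytic in $|\mathrm{Im}\,t|<a$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then its trapezoidal sum of step $s$ has error at most $2M/(e^{2\pi a/s}-1)$.

Take $a=1/2$ and $\alpha=A|u|$. For $\zeta=\alpha\sinh(t+i\beta)$ with real $t$ and $|\beta|\le1/2$,
\[
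\mathrm{Re}\,\zeta^2\ge\alpha^2(\tfrac12\sinh^2t-\tfrac14),\qquad|\zeta|^2\le\alpha^2(\sinh^2t+\tfrac14).
\]
Cauchy's estimate for the Hermite generating function, on the circle of radius $\sqrt j$, gives $|\he_j(\zeta)|\le e^{j/2+\sqrt j|\zeta|}\le e^{3j+|\zeta|^2/8}$. Hence
\[
|(\he_j\gamma)(\zeta)|\le\exp\big(3j+\alpha^2/6-\alpha^2\sinh^2t/8\big).
\]
So $M\lesssim e^{3j+u^2/5}$ for $G_\pm$, and $|S(b)|\lesssim e^{3j+u^2/5-\pi L/2}$.

Now let $\psi$ depend on $u$, with $|\psi|\le1$, and average over $u$. This gives $|\E[\he_j(z)\psi(u,g_\infty(z/|u|))]|\lesssim e^{-L/2}$. Since $z/|u|$ is Cauchy, $g$ and $g_\infty$ differ at it with probability $O(e^{-L})$. By Cauchy--Schwarz, the same bound holds for $g$. Thus $\E|X_j|\lesssim e^{-L/2}$.

Finally, $\E X_j^4\le\E\he_j^4\le9^j$ by hypercontractivity. H\"older's inequality $\E X_j^2\le(\E|X_j|)^{2/3}(\E X_j^4)^{1/3}$ finishes the proof.
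\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $e,e'$ be independent uniform unit vectors. Put $\rho=e^\top e'$ and $K(\rho)=\sum_{j\ge1}|\rho|^j\,\E X_j^2$. For $|\rho|\le1/4$, Lemma~\ref{lem:moments} gives $K\lesssim e^{-L/3}$. In general $K\le1/(1-|\rho|)$, and $\rho$ has density $O(\sqrt d)(1-\rho^2)^{(d-4)/2}$. Since $d\ge2L^2$, we get $\E K^2\lesssim e^{-2L/3}$.

Let $\P_e$ be the law of $(x,f_e(x))$. Let $\P_0$ have the same law of $(u,y)$, with $x'$ an independent standard Gaussian. For a query $q$, put $\delta_e=\E_{\P_e}q-\E_{\P_0}q$. We claim that
\begin{equation}\label{eq:sq}
\E_e\delta_e^2\le(\E K^2)^{1/2}\lesssim e^{-L/3}.
\end{equation}

First smooth $\P_e$: keep $(u,y)$, and replace $x'$ by $sx'+\sqrt{1-s^2}\,x''$, where $s<1$ and $x''$ is a fresh Gaussian. The new law has density $1+R_e$ with respect to $\P_0$, where $R_e=\sum_{j\ge1}s^jX_j\he_j(e^\top x')$. In $L^2(\P_0)$, we have $|\langle R_e,R_{e'}\rangle|\le K(\rho)$. For $\delta_{e,s}=\langle q,R_e\rangle$, two applications of Cauchy--Schwarz give
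\[
\E_e\delta_{e,s}^2=\langle q,\E_e[\delta_{e,s}R_e]\rangle\le\big(\E[|\delta_{e,s}\delta_{e',s}|K(\rho)]\big)^{1/2}\le(\E_e\delta_{e,s}^2)^{1/2}(\E K^2)^{1/4}.
\]
This is \eqref{eq:sq} for the smoothed laws.

To remove the smoothing, apply it to $q$ instead, and call the result $q_s$. As $s\to1$, $q_s\to q$ boundedly in $\P_0$-probability. Under the mixture $\E_e\P_e$, given $(u,y)$, the vector $x'$ is rotation invariant and its norm has a density. So the mixture is absolutely continuous with respect to $\P_0$. Therefore $\E_e|\delta_{e,s}-\delta_e|\to0$, which proves \eqref{eq:sq}.

Fix the randomness of an algorithm making at most $e^{L/10}$ queries of tolerance $e^{-L/10}$. Answer each query by its $\P_0$-expectation. By \eqref{eq:sq} and Markov's inequality, all these answers are valid for all but an $O(e^{-L/30})$ fraction of $e$. They lead to an output $\wh f$ that does not depend on $e$.

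If $|e^\top e'|\le1/2$, the Hermite expansion in $z$ gives $\|f_e-f_{e'}\|_2^2\ge\E\,\mathrm{Var}(f_e\mid u)$. For $1\le|u|\le2$, the density of $z/|u|$ is bounded below on $[s_{-L},s_L]$. So the conditional law of $g(z/|u|)$ dominates a constant multiple of the uniform law on $[-1,1]$. Hence $\|f_e-f_{e'}\|_2\gtrsim L^{-3}$.

Consequently, for small $c$, any two directions with $\|\wh f-f_e\|_2\le ck^{-3/2}$ have $|e^\top e'|>1/2$. Such directions form a set of measure $o(1)$. Averaging over the algorithm's randomness, we find an $e$ on which it succeeds with probability $o(1)$. \qed

\end{document}
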